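# Optimal Distribution Features and a Log-Star Threshold for Nested Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution can be turned into a vector of length $t$ by averaging random Fourier features and then applying random Fourier features again. Shan and Zhang used this construction to approximate the Gaussian kernel of the maximum mean discrepancy, and remarked that more kernel levels can be added. For a fixed number of levels, the error is $O(t^{-1/2})$.

This paper determines how far arbitrary features can improve on that rate. We consider distributions, distributions of distributions, and so on, over a fixed compact subset of $\mathbb R^d$ with nonempty interior, using the kernel $\exp(-\gamma\|\cdot\|^2)$ at each level. At every fixed level $\ell\ge2$, the least worst-case root-mean-square error is
$$\exp\Big(-(c_\ell+o(1))\log t\,(\log^{(\ell-1)}t)^{1/d}\log^{(\ell)}t\Big),$$
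where $\log^{(i)}$ is the $i$-fold logarithm and $c_\ell$ is explicit. For $\gamma>1/2$, the improvement disappears at depth $\log^*t$: the optimal error is $t^{-\omega(1)}$ if $\ell-\log^*t\to-\infty$, and $t^{-1/2-o(1)}$ if $\ell-\log^*t\to+\infty$. For $\gamma<1/2$, a polynomial improvement survives at all depths.

## 1 Introduction

Many learning problems have inputs that are distributions. An image is a distribution of local descriptors, and an album is a distribution of images. Such inputs can be compared by embedding them in a Hilbert space and applying a Gaussian kernel to the embeddings. On large data sets, this kernel is usually replaced by an inner product of short vectors.

Shan and Zhang [17] study two such vectors. The randomized distribution feature (RDF) averages $t$ random Fourier features over the distribution. The doubly randomized distribution feature (DRDF) passes this average through a second layer of random features. Their bounds for RDF contain a sampling term and a term of order $t^{-1/2}$, and the same order carries over to DRDF. They note that the construction need not stop at two levels, and they suggest data-dependent features and tighter bounds as future work.

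In this paper, we ask how accurate any vector of length $t$ can be, and how the answer depends on the number of levels. On a bounded subset of $\mathbb R^d$, Taylor features converge much faster than random ones. From the second level on, however, the inputs form an infinite-dimensional set. We show that a superpolynomial rate persists, that each further averaging step weakens it, and that about $\log^*t$ steps can remove the gain in the exponent altogether.

For a fixed domain and bandwidth, our contributions are the following:

- We give matching upper and lower bounds on the logarithm of the optimal error at each fixed level, including the leading constant. The upper bound uses explicit deterministic features. The lower bound also covers randomized, asymmetric and data-dependent ones.
- For $\gamma\ge1/2$ and $\ell=o(\log t)$, we prove that the exponent $1/2$ of iterated RDF is optimal in root-mean-square error exactly when $\ell-\log^*t\to+\infty$.
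- We show that $\gamma=1/2$ is critical. At $k$ levels beyond $\log^*t$, the possible gain in the exponent is exponentially small in $k$ for $\gamma>1/2$, polynomially small for $\gamma=1/2$, and bounded away from zero for $\gamma<1/2$.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the features and the theorems. Section 5 concludes, and the Appendix contains the proofs.

## 2 Related works

Random Fourier features are due to Rahimi and Recht [15], and their uniform error is analyzed in [18]. Two-stage versions for distributions appear in [9, 17, 19]. The sampling error of a mean embedding is known to be minimax optimal [20], so we focus on the dependence on $t$. Rank bounds for nearly diagonal matrices limit all feature maps when the domain holds many well separated points; see, for example, [12]. A fixed compact domain holds only boundedly many such points.

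For Gaussian kernels on compact Euclidean sets, Taylor features [5] and superpolynomial approximation rates [3, 10] are well understood. Gaussian kernels in infinitely many variables have been studied under product measures [8]. The result closest to our second level is that of Bachmayr et al. [2]. By counting partitions, they approximate suitably analytic symmetric functions with $t$ parameters and error $\exp(-c(\log t)^{1+1/d})$. For the kernel considered here, we obtain an additional factor $\log\log t$ in the exponent, the exact constant, and a lower bound against all feature maps.

Universality results for models on measures and nested measures appear in [4, 14, 16]. We know of no earlier optimal rates for nested kernels, but we borrow several ideas. Features built recursively along trees were used for compositional kernels in [6]. Pach et al. [13] proved that the number of rooted trees of depth $\ell\ge3$ on $n$ vertices has logarithm asymptotic to $\frac{\pi^2}{6}n/\log^{(\ell-2)}n$, and our count of features is a weighted analogue. Counting trees of bounded height also gives a log-star threshold in proof theory [21]. Liang and Tran-Bach [11] represent compositional kernels by branching processes and study how depth improves the conditioning of Gram matrices. We use their representation in Lemma 6. Our main additional tool is Lemma 3, which carries a spectral lower bound through an averaging step.

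## 3 Preliminary

Fix a compact set $\mathcal X\subset\mathbb R^d$ with nonempty interior, and fix $\gamma>0$. Positive constants $c,C$ may depend on $\mathcal X$ and $\gamma$ and may change between occurrences. Table 1 lists the remaining notation.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $\lambda$ | $2\gamma$ |
| $\zeta$ | $\sum_{r\ge1}r^{-d-1}$ |
| $\log^{(i)},\ \exp^{(i)}$ | $i$-fold natural logarithm and exponential |
| $T(i)$ | $\exp^{(i)}(1)$ |
| $\log^*t$ | least $i\ge0$ with $t\le T(i)$ |
| $A\succeq A'$ | $A-A'$ is positive semidefinite |

### 3.1 Nested distributions and their kernels

Let $\mathcal X_1=\mathcal X$, and let $\mathcal X_{\ell+1}$ be the set of Borel probability measures on $\mathcal X_\ell$, with the weak topology. Define $K_1(x,x')=\exp(-\gamma\|x-x'\|^2)$ and
$$K_{\ell+1}(P,Q)=\exp\Big(-\gamma\iint K_\ell\,\mathrm d(P-Q)\,\mathrm d(P-Q)\Big).\tag{1}$$
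The double integral is the squared maximum mean discrepancy, so $K_2$ is the kernel approximated by DRDF. A different bandwidth at the first level can be absorbed by rescaling $\mathcal X$.

### 3.2 Optimal error

The optimal error with $t$ features is
$$e_\ell(t)=\inf_{F,G}\ \sup_{x,x'\in\mathcal X_\ell}\Big(\mathbb E\big|\langle F(x),G(x')\rangle-K_\ell(x,x')\big|^2\Big)^{1/2},\tag{2}$$
where $F,G:\mathcal X_\ell\to\mathbb R^t$ are random maps with any joint law. Our upper bounds have $F=G$. Each of our lower bounds uses a finite set of inputs chosen in advance, so it also applies to features fitted to that set, such as Nyström features.

### 3.3 Iterated randomized distribution feature

A random Fourier layer maps $v$ to $\sqrt{2/t}\,(\cos(\langle w_i,v\rangle+\vartheta_i))_{i\le t}$, with independent $w_i\sim\mathcal N(0,2\gamma I)$ and uniform phases $\vartheta_i$. Let $\Psi_1$ be such a layer, and obtain $\Psi_{\ell+1}(P)$ by applying a fresh layer to $\int\Psi_\ell\,\mathrm dP$. Thus $\Psi_2$ is DRDF.

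**Proposition 1** *The worst-case root-mean-square error of $\Psi_\ell$ is at most $(1+4\gamma)^{\ell-1}t^{-1/2}$. Moreover, $e_\ell(t)\le t^{-1/2}$ for all $\ell$.*

For $t\ge2$, we therefore define the *gain* $b_\ell(t)\ge0$ by
$$e_\ell(t)=t^{-1/2-b_\ell(t)}.$$

## 4 Tree Distribution Feature and Optimal Rates

Let $I_0=\{1,\dots,d\}$, and let $I_{\ell+1}$ consist of the finite multisets over $I_\ell$, including the empty one. A multiset is written as its vector of multiplicities $n=(n_i)$. The elements of $I_1$ are multi-indices $\alpha$, and those of $I_\ell$ can be viewed as rooted trees of depth at most $\ell$.

For a square-summable vector $v$, put
$$\Phi_n(v)=e^{-\gamma\|v\|^2}\prod_i\frac{(\sqrt\lambda\,v_i)^{n_i}}{\sqrt{n_i!}}.\tag{3}$$
Expanding the exponential gives $\langle\Phi(v),\Phi(v')\rangle=e^{-\gamma\|v-v'\|^2}$. Hence
$$\phi^1(x)=\Phi(x),\qquad \phi^{\ell+1}(P)=\Phi\Big(\int\phi^\ell\,\mathrm dP\Big)$$
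are unit vectors whose inner products are the kernels (1).

Give $\alpha\in I_1$ the weight $h(\alpha)=|\alpha|\log|\alpha|$, with $h(0)=0$, and extend the weight to higher levels by
$$h(n)=\sum_i n_i\,(1+h(i)).\tag{4}$$
The *tree distribution feature* consists of $t$ coordinates of $\phi^\ell$ of least weight.

### 4.1 A fixed number of levels

**Theorem 1** *For each fixed $\ell\ge2$ and $\gamma>0$, as $t\to\infty$,*
$$\log\frac1{e_\ell(t)}\sim c_\ell\,\log t\,\big(\log^{(\ell-1)}t\big)^{1/d}\log^{(\ell)}t,\tag{5}$$
*where*
$$c_2=\frac{\zeta^{-1/d}}{(d+1)^{1+1/d}},\qquad c_\ell=\frac{\zeta^{-1/d}}{d}\quad(\ell\ge3).$$
*The tree distribution feature attains this rate uniformly over all pairs of inputs. Formula (5) also holds if (2) is defined with the expected absolute error.*

The constants depend on neither the bandwidth nor the shape of $\mathcal X$. In the setting of DRDF, inverting (5) shows that the number of features necessary and sufficient for error $\varepsilon$ satisfies
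$$\log t\sim\Big(\frac{d+1}{d\,c_2}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{d/(d+1)}.$$
This number grows more slowly than every power of $1/\varepsilon$, whereas the DRDF bound calls for order $\varepsilon^{-2}$ features.

Levels can also be added without averaging, by applying the Gaussian kernel directly to the previous feature vector. This replaces a kernel $K$ by $f(K)$, where $f(s)=e^{\lambda(s-1)}$. The next result shows that averaging is what slows the rate in (5).

**Proposition 2** *For each fixed $r\ge0$, the optimal error for the kernel $f^{\circ r}(K_2)$ on $\mathcal X_2$ satisfies (5) with $\ell=2$.*

### 4.2 A growing number of levels

**Theorem 2**

1. *Let $\gamma>0$. For every $a>0$ there is $k_0$ such that $e_\ell(t)\le t^{-a}$ whenever $1\le\ell\le\log^*t-k_0$. Deterministic features suffice.*
2. *Let $\gamma>1/2$. If $t\to\infty$ and $\ell-\log^*t\to+\infty$, then $e_\ell(t)=t^{-1/2-o(1)}$. The same holds for $\gamma=1/2$ if also $\ell=o(\log t)$.*
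3. *Let $\gamma>1/2$. Then $e_\ell(t)\ge c\,t^{-1/2}$ whenever $t\ge16$ and $\ell\ge C\log\log t$.*
4. *Let $\gamma<1/2$. Then $e_\ell(t)\le C\,t^{-1/2-c}$ for all $\ell$ and $t$.*

The lower bounds hold even when $\mathcal X$ is a short interval of the real line. To describe the transition, let $b^-(k)$ and $b^+(k)$ be the lower and upper limits of $b_{\log^*t+k}(t)$ as $t\to\infty$.

**Theorem 3** *For every $\gamma>0$ and every integer $k$, we have $0<b^-(k)\le b^+(k)<\infty$. As $k\to+\infty$,*
$$b^\pm(k)=\begin{cases}e^{-\Theta(k)},&\gamma>1/2,\\ k^{-\Theta(1)},&\gamma=1/2,\\ \Theta(1),&\gamma<1/2.\end{cases}$$

### 4.3 Summary of the results

Table 2 collects the rates for growing depth. By Proposition 1, iterated RDF has error at most $t^{-1/2+o(1)}$ when $\ell=o(\log t)$. In that range and for $\gamma\ge1/2$, the exponent $1/2$ is optimal exactly when $\ell-\log^*t\to+\infty$.

**Table 2.** Optimal error, with $k=\ell-\log^*t$

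| Depth | Bandwidth | $e_\ell(t)$ |
|---|---|---|
| $k\to-\infty$ | any | $t^{-\omega(1)}$ |
| $k$ fixed | any | $t^{-1/2-\Theta(1)}$ |
| $k\to+\infty$ | $\gamma>1/2$ | $t^{-1/2-o(1)}$ |
| $\ell\ge C\log\log t$ | $\gamma>1/2$ | $\Theta(t^{-1/2})$ |
| any | $\gamma<1/2$ | $O(t^{-1/2-c})$ |

The threshold comes from mixtures. Given $N$ independent directions at one level, mixtures of $m$ of them produce about $\binom Nm$ directions at the next. For suitable $m$, this nearly preserves the power law relating the number of directions to their length. Repetition makes the number of directions grow like a tower, so it exceeds $t$ after about $\log^*t$ levels.

## 5 Conclusion and Discussion

On a fixed compact domain, the rate of the doubly randomized distribution feature can be improved superpolynomially, and Theorem 1 gives the limit of that improvement on the logarithmic scale. Each further averaging step costs one iterated logarithm. For $\gamma>1/2$, the gain in the exponent vanishes beyond depth $\log^*t$.

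These results concern the number of features and make no claim about running time. They are asymptotic with $d$ fixed, so they do not predict an advantage at the values $d\approx30$ and $t=1000$ used in [17]. The lower bounds in Theorems 2 and 3 are for root-mean-square error. The constants hidden in Theorem 3 remain open.

## APPENDIX

After a translation, assume that $[0,\delta]^d\subset\mathcal X$ for some $\delta>0$. Put $R=\max_{x\in\mathcal X}\|x\|$.

**Proof 1 (to Proposition 1)** For inputs with Gaussian kernel value $\kappa$, a random Fourier layer is unbiased and has variance $(1+(1-\kappa^2)^2)/(2t)\le1/t$. This remains true for square-summable inputs. Applying one layer to the exact mean embedding, or to $x$ when $\ell=1$, gives $e_\ell(t)\le t^{-1/2}$.

Let $\Delta_\ell$ be the error of $\Psi_\ell$. By Minkowski's inequality, $\|\int\Psi_\ell\,\mathrm d(P-Q)\|^2$ is within $4\Delta_\ell$ of the double integral in (1), in $L^2$. The function $s\mapsto e^{-\gamma s}$ is $\gamma$-Lipschitz on $[0,\infty)$. Thus $\Delta_{\ell+1}\le t^{-1/2}+4\gamma\Delta_\ell$, and induction finishes the proof. ■

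### A. Tools for the upper bounds

Let $h$ be any nonnegative weight on $I_1$, extended by (4). For $\theta,\beta>0$, define
$$M_\ell(\theta)=\sup_{x\in\mathcal X_\ell}\sum_{\tau\in I_\ell}e^{\theta h(\tau)}\phi^\ell_\tau(x)^2,\qquad Z_\ell(\beta)=\sum_{\tau\in I_\ell}e^{-\beta h(\tau)}.$$

**Lemma 1** *For $\ell\ge1$,*
$$\log M_{\ell+1}(\theta)\le\lambda\big(e^\theta M_\ell(\theta)-1\big),\tag{6}$$
$$\log Z_{\ell+1}(\beta)=-\sum_{i\in I_\ell}\log\big(1-e^{-\beta(1+h(i))}\big)\le\frac{Z_\ell(\beta)}{e^\beta-1}.\tag{7}$$
*Suppose that $\rho(t):=M_\ell(\theta)\,(Z_\ell(\beta)/t)^{\theta/\beta}$ is finite. Then the $t$ lightest coordinates have uniform error at most $\rho(t)$, and $e_\ell(t)\le2t^{-1/2}\rho(t/2)$.*

**Proof 2 (to Lemma 1)** Let $v=\int\phi^\ell\,\mathrm dP$. By (3) and (4),
$$\sum_ne^{\theta h(n)}\Phi_n(v)^2=\exp\Big(\lambda\sum_i\big(e^{\theta(1+h(i))}-1\big)v_i^2\Big).$$
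Now (6) follows from $v_i^2\le\int(\phi_i^\ell)^2\,\mathrm dP$ and $\|\phi^\ell\|=1$. Summing over each multiplicity separately gives the equality in (7). The inequality follows from $-\log(1-s)\le s/(1-s)$.

Put $H=\beta^{-1}\log(t/Z_\ell(\beta))$. At most $Z_\ell(\beta)e^{\beta H}=t$ coordinates have weight at most $H$. The others have total squared norm at most $M_\ell(\theta)e^{-\theta H}=\rho(t)$. The Cauchy–Schwarz inequality gives the uniform bound.

For the last claim, keep the $\lfloor t/2\rfloor$ lightest coordinates. Apply a normalized Gaussian random projection with $p=\lceil t/2\rceil$ rows to the remainder. For remainders $v,v'$, this estimates $\langle v,v'\rangle$ without bias, with variance
$$\frac{\|v\|^2\|v'\|^2+\langle v,v'\rangle^2}{p}\le\frac{4\rho(t/2)^2}{t}.\qquad■$$

### B. Tools for the lower bounds

A *contrast* on $\mathcal X_\ell$ is a finitely supported signed measure whose weights sum to zero and have absolute sum at most one. The Gram matrix of signed measures $\nu_i$ is $\Gamma_{ij}=\iint K_\ell\,\mathrm d\nu_i\,\mathrm d\nu_j$. For $y\ge0$, let
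$$L_\ell(y)=\inf\big\{\log(1/\sigma):\ \text{some family of at least }e^y\text{ contrasts has }\Gamma\succeq\sigma I\big\}.$$
This function is nonnegative and nondecreasing.

**Lemma 2** *We have $e_\ell(t)\ge\frac12t^{-1/2}e^{-L_\ell(\log2t)}$. For the expected absolute error, the bound $\frac14t^{-3/2}e^{-L_\ell(\log2t)}$ holds.*

**Proof 3 (to Lemma 2)** Take $2t$ contrasts with $\Gamma\succeq\sigma I$. The random matrix $A_{ij}=\langle\int F\,\mathrm d\nu_i,\int G\,\mathrm d\nu_j\rangle$ has a null space of dimension at least $t$. On that space, $\|(A-\Gamma)v\|\ge\sigma\|v\|$. Hence, for every outcome,
$$\sum_{i,j}(A-\Gamma)_{ij}^2\ge t\sigma^2,\qquad\sum_{i,j}|(A-\Gamma)_{ij}|\ge\sqrt t\,\sigma.$$
Each of the $4t^2$ entries of $A-\Gamma$ is a combination of pairwise errors, with coefficients of absolute sum at most one. Its $L^2$ or $L^1$ norm is therefore at most the corresponding worst-case error. Taking expectations proves both bounds. ■

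**Lemma 3** *Let $\nu_1,\dots,\nu_N$ be contrasts on $\mathcal X_\ell$ with $\Gamma\succeq D=\operatorname{diag}(\sigma_i)$, where $\sigma_i>0$. Let $S$ be a set of multisets of size $m\ge1$ over $\{1,\dots,N\}$, each satisfying $\prod_i\sigma_i^{n_i}\ge\sigma$. Then there are $\lfloor|S|/2\rfloor$ contrasts on $\mathcal X_{\ell+1}$ whose Gram matrix dominates*
$$\tfrac12e^{-\lambda}(\lambda/m^2)^m\sigma I.$$

**Proof 4 (to Lemma 3)** Write $\nu_i=(P_i^+-P_i^-)/2$ with probability measures $P_i^\pm$. To obtain them, double the positive and negative parts of $\nu_i$ and place the missing mass at a common point. Let $v_i=\int\phi^\ell\,\mathrm d\nu_i$.

List $n\in S$ as $i_1,\dots,i_m$. For $\omega\in\{\pm1\}^m$, consider the mixture
$$P_{n,\omega}=\frac1m\sum_{j=1}^mP_{i_j}^{\omega_j}\in\mathcal X_{\ell+1}.$$
Its mean embedding has norm at most one and has the form $\mu_{n,\omega}=\bar\mu_n+\frac1m\sum_j\omega_jv_{i_j}$. With $\omega$ uniform and $\chi(\omega)=\prod_j\omega_j$, define
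$$\Lambda_n=\mathbb E_\omega\Big[\chi(\omega)\,e^{\gamma(\|\mu_{n,\omega}\|^2-1)}\,\delta_{P_{n,\omega}}\Big].$$
The weights of $\Lambda_n$ have absolute sum at most one. Expanding the kernel gives
$$\iint K_{\ell+1}\,\mathrm d\Lambda_n\,\mathrm d\Lambda_{n'}=e^{-\lambda}\sum_{r\ge0}\frac{\lambda^r}{r!}\langle U_{n,r},U_{n',r}\rangle,\qquad U_{n,r}=\mathbb E_\omega\big[\chi(\omega)\mu_{n,\omega}^{\otimes r}\big].$$
Each term is a positive semidefinite matrix in $(n,n')$, so we may keep only $r=m$. In $U_{n,m}$, a product survives the expectation only if it contains every $\omega_j$ exactly once. Thus
$$U_{n,m}=m^{-m}V^{\otimes m}s_n,\qquad s_n=\sum_{\pi}\mathbf e_{i_{\pi(1)}}\otimes\dots\otimes\mathbf e_{i_{\pi(m)}},$$
where $\pi$ runs over permutations and $V$ maps the standard basis vector $\mathbf e_i$ to $v_i$.

We have $(V^*V)^{\otimes m}=\Gamma^{\otimes m}\succeq D^{\otimes m}$. The vectors $s_n$ are orthogonal eigenvectors of $D^{\otimes m}$ with eigenvalues at least $\sigma$, and $\|s_n\|^2=m!\prod_in_i!\ge m!$. So the Gram matrix of the $\Lambda_n$ dominates $e^{-\lambda}(\lambda/m^2)^m\sigma I$.

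Finally, group the $\Lambda_n$ into disjoint pairs. From each pair, form a combination of total mass zero whose two coefficients have absolute sum one. Their squares sum to at least $1/2$, which gives the claim. ■

Apply Lemma 3 with $N\ge4me^{y/m}$ and all $m$-element subsets. There are at least $(N/m)^m\ge4e^y$ of these. With $B=\lambda+\log2+|\log\lambda|$, we obtain for every integer $m\ge1$
$$L_{\ell+1}(y)\le m\Big(L_\ell\big(y/m+\log4m\big)+2\log m+B\Big).\tag{8}$$

**Lemma 4** *For every integer $q\ge1$, there are contrasts $\nu_\alpha$ on $\mathcal X$, indexed by $1\le|\alpha|\le q$, with $\Gamma\succeq\operatorname{diag}(C^{-q}q^{-|\alpha|})$. In particular, $L_1$ is finite, and by (8) so is every $L_\ell$.*

**Proof 5 (to Lemma 4)** Consider the Lagrange polynomials for the nodes $0,\delta/q,\dots,\delta$. The absolute values of all their coefficients sum to at most
$$\sum_{j=0}^q\frac{(1+\delta)^q(q/\delta)^q}{j!\,(q-j)!}\le\Big(\frac{2e(1+\delta)}\delta\Big)^q.$$
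On the product grid, give each node the coefficient of $x^\alpha$ in its tensor Lagrange polynomial. The resulting measure has total variation at most $C^q$. It integrates $x^{\alpha'}$ to $\mathbf 1_{\alpha=\alpha'}$ whenever $|\alpha'|\le q$.

Multiply this measure by $e^{\gamma\|x\|^2}$, cancel its total mass at the origin, and divide by $C_0^q$ for a large constant $C_0$. This gives a contrast $\nu_\alpha$. Since $\phi^1_{\alpha'}(0)=0$ for $\alpha'\ne0$,
$$\int\phi^1_{\alpha'}\,\mathrm d\nu_\alpha=C_0^{-q}\sqrt{\lambda^{|\alpha|}/\alpha!}\ \mathbf 1_{\alpha=\alpha'}\qquad(1\le|\alpha'|\le q).$$
The other coordinates of $\phi^1$ add a positive semidefinite matrix to $\Gamma$. The bound $\alpha!\le q^{|\alpha|}$ completes the proof. ■

### C. A fixed number of levels

**Proof 6 (to Theorem 1)** *Upper bound on the error.* Take $h(\alpha)=|\alpha|\log|\alpha|$ and fix $\theta\in(0,1)$. Then
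$$M_1(\theta)\le\sum_{q\ge0}q^{\theta q}(\lambda R^2)^q/q!<\infty,$$
so every $M_\ell(\theta)$ is finite by (6).

Let $\beta\to0$ and $u=\beta\log(1/\beta)$. Fix $\eta\in(0,1)$. If $|\alpha|\ge\beta^{-(1-\eta)}$, then $\beta h(\alpha)\ge(1-\eta)u|\alpha|$. The other indices contribute $O(\beta^{-(1-\eta)d}\log(1/\beta))=o(u^{-d})$ to the sum in (7). Moreover, as $v\to0$,
$$-\sum_{\alpha\ne0}\log(1-e^{-v|\alpha|})=\sum_{r\ge1}\frac{(1-e^{-rv})^{-d}-1}{r}\sim\zeta v^{-d}.$$
Here dominated convergence applies because $(1-e^{-s})^{-d}-1\le Cs^{-d}$. As $\eta$ is arbitrary, $\log Z_2(\beta)\le(\zeta+o(1))u^{-d}$.

By (7), $\log Z_{\ell+1}\le Z_\ell/\beta$. Since $\log(1/\beta)=o(u^{-d})$, induction gives
$$Z_\ell(\beta)\le\exp^{(\ell-1)}\big((\zeta+o(1))u^{-d}\big).$$
Put $s=\log^{(\ell-1)}t$, fix $p\in(0,1)$, and choose $\beta\to0$ so that $\zeta u^{-d}=ps$. Then
$$\frac1\beta\sim\frac1d\Big(\frac{ps}\zeta\Big)^{1/d}\log s,\qquad \log\frac1{\rho(t)}=\frac\theta\beta\big(\log t-\log Z_\ell(\beta)\big)-O(1).$$
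For $\ell=2$, we have $\log Z_2\le(p+o(1))\log t$, and we take $p=1/(d+1)$. For $\ell\ge3$, we have $\log Z_\ell=o(\log t)$, and we let $p\uparrow1$. Letting $\theta\uparrow1$ gives the constant $c_\ell$ in both cases.

*Lower bound at level two.* Put $g_\ell(y)=(\log^{(\ell-2)}y)^{1/d}\log^{(\ell-1)}y$, which tends to infinity. By Lemma 2, it suffices for both error criteria to prove
$$L_\ell(y)\le(c_\ell+o(1))\,y\,g_\ell(y)\qquad(y\to\infty).\tag{9}$$

We use independent geometric multiplicities, as in the study of random partitions [7]. Fix $A>1$ and let $u\to0$. Over the indices with $1/A\le u|\alpha|\le A$, draw a multiset $n$ with probability $e^{-W(n)}/\Xi$, where $W(n)=u\sum_\alpha|\alpha|n_\alpha$ and $\Xi$ normalizes. The number of indices of degree $j$ is asymptotic to $j^{d-1}/(d-1)!$. Riemann sums therefore give
$$\log\Xi\sim z_Au^{-d},\qquad\mathbb EW\sim w_Au^{-d},\qquad\operatorname{Var}W=O(u^{-d}),$$
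where
$$z_A=\int_{1/A}^A\frac{-s^{d-1}\log(1-e^{-s})}{(d-1)!}\,\mathrm ds,\qquad w_A=\int_{1/A}^A\frac{s^d}{(d-1)!\,(e^s-1)}\,\mathrm ds.$$
As $A\to\infty$, these tend to $\zeta$ and $d\zeta$.

By Chebyshev's inequality, $W=(w_A+o(1))u^{-d}$ on a set of probability at least $1/2$. This set contains at least $\exp((z_A+w_A-o(1))u^{-d})$ multisets. Their sizes lie between $1$ and $AW=O(u^{-d})$, so the same estimate holds for a subfamily $S$ with a common size $m$.

Use the contrasts of Lemma 4 with $q=\lfloor A/u\rfloor$. For $n\in S$,
$$-\log\prod_\alpha\big(C^{-q}q^{-|\alpha|}\big)^{n_\alpha}=mq\log C+\frac{W(n)}u\log q=(w_A+o(1))\,u^{-d-1}\log\frac1u.$$
The additional loss in Lemma 3 is $O(m\log2m)$, which is of smaller order. Given $y$ and $\eta\in(0,1)$, choose $u$ with $(1-\eta)(z_A+w_A)u^{-d}=y$. For large $y$ we obtain at least $e^y$ contrasts, and so
$$\limsup_{y\to\infty}\frac{L_2(y)}{y^{1+1/d}\log y}\le\frac{w_A}{d\,\big((1-\eta)(z_A+w_A)\big)^{1+1/d}}.$$
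The right side tends to $c_2$ as $\eta\to0$ and $A\to\infty$.

*Lower bound at higher levels.* Let $2\log y\le z=o(y)$, and take $m=\lceil y/(z-\log4y)\rceil$. For large $y$ we have $m\le y$, and thus $y/m+\log4m\le z$. By (8),
$$\frac{L_{\ell+1}(y)}y\le(1+o(1))\,\frac{L_\ell(z)+O(\log y)}{z-\log y}.$$
For $\ell=2$, take $z=(d+1)\log y$. This proves (9) at level three with constant $c_2(d+1)^{1+1/d}/d=c_3$. For $\ell\ge3$, take $z=\log y\,\log\log y$. Then $z-\log y\sim z$ and $g_\ell(z)\sim g_{\ell+1}(y)$, so (9) passes to the next level with the same constant. ■

Let $(\xi_r)$ be a Galton–Watson process with $\xi_0=1$ and Poisson$(\lambda)$ offspring. Its generating function is $\mathbb E s^{\xi_r}=f^{\circ r}(s)$, which is finite for every $s$.

**Proof 7 (to Proposition 2)** The kernel equals $\sum_ip_iK_2^i$ with $p_i=\Pr(\xi_r=i)$. Its Gram matrices dominate those of $p_1K_2$, and $p_1>0$. So the lower bound carries over.

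For the upper bound, use the coordinates $\sqrt{p_i}\,\Phi_n(\sqrt i\int\phi^1\,\mathrm dP)$ with weights $i+h(n)$. The analogue of $Z_2(\beta)$ is $Z_2(\beta)/(1-e^{-\beta})$, whose logarithm is still at most $(\zeta+o(1))u^{-d}$. By the computation for (6), the analogue of $M_2(\theta)$ is at most
$$f^{\circ r}\big(\exp(\theta+\lambda e^\theta M_1(\theta))\big)<\infty.$$
The argument for $\ell=2$ now applies unchanged. ■

### D. A growing number of levels

The next lemma extends a lower bound from one scale to all larger scales. The one after it supplies a good starting scale.

**Lemma 5** *There are constants $Y_*$ and $C$ such that, for $j\ge1$, $y\ge Y\ge Y_*$ and every integer $r$ with $\log^*y-\log^*Y+3\le r\le y$,*
$$L_{j+r}(y)\le Cy\Big(\frac{L_j(Y)}Y+\frac1{\sqrt Y}\Big)+Br.$$

**Proof 8 (to Lemma 5)** Take $Y_*$ large. Suppose that $Y_*\le z\le z'\le e^{\sqrt z}$, and let $m=\lceil z'/(z-2\sqrt z)\rceil$. Then $m\le z'$, so $z'/m+\log4m\le z$ and $2\log m+B\le3\sqrt z$. By (8),
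$$\frac{L_{\ell+1}(z')}{z'}\le\Big(1+\frac4{\sqrt z}+\frac z{z'}\Big)\Big(\frac{L_\ell(z)}z+\frac3{\sqrt z}\Big).\tag{10}$$
The first factor is at most $3$. When $z'=e^{\sqrt z}$, it is at most $1+5/\sqrt z$.

Set $z_0=Y$ and $z_{i+1}=e^{\sqrt{z_i}}$. Since $z_{i+1}\ge4z_i$, we have $\sum_iz_i^{-1/2}\le2Y^{-1/2}$. Write $a=L_j(Y)/Y+Y^{-1/2}$. Iterating (10) gives $L_{j+i}(z_i)\le Caz_i$ for all $i$.

Put $y'=y+r\log4\le3y\le e^y$, and choose $i$ with $z_i\le y'<z_{i+1}$. One more application of (10) gives $L_{j+i+1}(y')\le Cay$.

The numbers $w_i=z_i^{1/4}$ satisfy $w_{i+1}=e^{w_i^2/4}\ge e^{w_i}$ and $w_0\ge\log Y$. Consequently,
$$i+\log^*Y-1\le\log^*w_i\le\log^*y'\le\log^*y+1,$$
so $i+1\le r$. Apply (8) with $m=1$ at each of the remaining $r-i-1$ levels. This yields $L_{j+r}(y)\le L_{j+i+1}(y')+Br$. ■

**Lemma 6** *Let $Y\ge2$. If $\gamma>1/2$, then $L_j(Y)\le C$ for every $j\ge C\log Y$. If $\gamma=1/2$, then $L_j(Y)\le C\log Y$ for some $j\le CY^6$.*

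**Proof 9 (to Lemma 6)** Call a finite family $(x_a)$ in $\mathcal X_\ell$ *$n$-separated* if $\sum_{a'\ne a}K_\ell(x_a,x_{a'})^n\le1/2$ for every $a$. All entrywise powers of its kernel matrix are positive semidefinite. Those of order at least $n$ dominate $I/2$, by diagonal dominance.

By (1), $K_{\ell+1}(\delta_x,\delta_{x'})=f(K_\ell(x,x'))$. Replacing each point by its Dirac mass $r$ times therefore gives a family in $\mathcal X_{\ell+r}$ with kernel matrix
$$\big(\mathbb E\,K_\ell(x_a,x_{a'})^{\xi_r}\big)_{a,a'}\succeq\tfrac12\Pr(\xi_r\ge n)\,I.\tag{11}$$

Let $m=\lceil Y/\log2\rceil+1$. Take $2m$ points at spacing $\delta/(2m)$ on a segment in $\mathcal X$. They are $n_1$-separated for an integer $n_1=O(m^3)$. By (11), we get points $x_{i,\pm}\in\mathcal X_{1+r_1}$, $i\le m$, whose kernel matrix dominates $\sigma_1I$, where $\sigma_1=\frac12\Pr(\xi_{r_1}\ge n_1)$.

Form the $2^m$ mixtures $P_\omega=\frac1m\sum_i\delta_{x_{i,\omega_i}}$. If $\omega$ and $\omega'$ differ in $s$ places, then
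$$K_{2+r_1}(P_\omega,P_{\omega'})\le\exp(-\lambda\sigma_1s/m^2).$$
These mixtures are $n_2$-separated for $n_2=\lceil m^2\log(4m)/(\lambda\sigma_1)\rceil$, because $(1+\frac1{4m})^m-1<1/2$.

Apply (11) again with $r_2$ steps, pair the resulting points, and take half the difference of the Dirac masses in each pair. This gives $2^{m-1}\ge e^Y$ contrasts, and shows that
$$L_{2+r_1+r_2}(Y)\le\log\frac4{\Pr(\xi_{r_2}\ge n_2)}.$$

It remains to choose $r_1$ and $r_2$. For $\lambda>1$, we have $\mathbb E\xi_r=\lambda^r$ and $\mathbb E\xi_r^2\le\lambda^{2r+1}/(\lambda-1)$. The Paley–Zygmund inequality gives $\Pr(\xi_r\ge\lambda^r/2)\ge(\lambda-1)/(4\lambda)$. Take the least $r_1$ with $\lambda^{r_1}\ge2n_1$, and any $r_2$ with $\lambda^{r_2}\ge2n_2$. This proves the first claim.

For $\lambda=1$, the theorems of Kolmogorov and Yaglom [1, Section I.9] state that $r\Pr(\xi_r>0)\to2$ and $\Pr(\xi_r\ge sr\mid\xi_r>0)\to e^{-2s}$ for $s>0$. Hence $\Pr(\xi_r\ge r)\ge c/r$ for all $r\ge1$. Take $r_1=n_1$, so that $\sigma_1\ge cm^{-3}$, and then $r_2=n_2=O(m^6)$. This proves the second claim. ■

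**Proof 10 (to Theorem 2)** For the upper bounds, use the weight $h(\alpha)=|\alpha|$ and put $\beta_0=\log(1+4d)$. Then $Z_1(\beta_0)=(1+\frac1{4d})^d\le2$, and (7) gives $Z_\ell(\beta_0)\le2$ for all $\ell$. By Lemma 1,
$$\rho(t)\le M_\ell(\theta)(2/t)^{\theta/\beta_0},\qquad e_\ell(t)\le2t^{-1/2}M_\ell(\theta)(4/t)^{\theta/\beta_0}.\tag{12}$$
Also, $\log M_1(\theta)\le\lambda R^2(e^\theta-1)$.

We use the following *tower bound*. If $A\ge1$ and $0\le x_{i+1}\le e^{Ax_i}$, then $x_i\le T(i+C')$, where the integer $C'$ depends only on $A$ and an upper bound for $x_0$. Indeed, for $y_0=\max(2Ax_0,2\log2A)$, induction gives $2Ax_i\le\exp^{(i)}(y_0)$. Note also that $T(\log^*t-2)<\log t$ when $\log^*t\ge2$.

*Part 1.* Take $\theta=(a+1)\beta_0$. By (6) and the tower bound, $M_\ell(\theta)\le\log t$ when $\ell\le\log^*t-k_0$ and $k_0$ is large. A large $k_0$ also forces $t$ to be large, so (12) gives $\rho(t)\le t^{-a}$.

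*Parts 2 and 3.* Part 3 follows from Lemmas 2 and 6 with $Y=\log2t$. In part 2, we may therefore assume $\ell=o(\log t)$. Fix $Y\ge Y_*$, and take $j$ from Lemma 6. For large $t$, Lemma 5 applies with $y=\log2t$ and $r=\ell-j$. Together with Lemma 2, it gives
$$\limsup_{t\to\infty}b_\ell(t)\le C\Big(\frac{L_j(Y)}Y+\frac1{\sqrt Y}\Big).\tag{13}$$
The right side is $O(Y^{-1/2})$, and $Y$ is arbitrary. Since $b_\ell(t)\ge0$, the gain tends to zero.

*Part 4.* For $\theta\le1$, put $s_i=\theta+\log M_i(\theta)$. By (6), for a constant $C_1\ge1$,
$$s_1\le C_1\theta,\qquad s_{i+1}\le\theta+\lambda(e^{s_i}-1).\tag{14}$$
If $\lambda<1$, choose $s\in(0,\log2)$ with $\lambda(e^s-1)<s$. For small enough $\theta$, (14) gives $s_i\le s$ for all $i$. Thus $M_\ell(\theta)\le2$ at every level, and (12) proves the claim. ■

**Proof 11 (to Theorem 3)** *Lower bounds on the gain.* Keep the weight from Proof 10. Suppose that $\theta\le1$ and $M_j(\theta)\le2$. The tower bound gives $M_{j+r}(\theta)\le T(r+C_2)$, with $C_2$ independent of $j$ and $\theta$. If $j=\max(1,k+C_2+2)$, it follows that $M_{\log^*t+k}(\theta)\le\log t$ for large $t$. Then (12) gives $b^-(k)\ge\theta/\beta_0$.

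We now find an admissible $\theta$ for this $j$. As long as $s_i\le1$, (14) implies
$$s_{i+1}\le\theta+\lambda(s_i+s_i^2)\le(1+2\lambda)s_i.$$
So $\theta=c(1+2\lambda)^{-j}$ is admissible for every $\lambda$. This proves $b^-(k)>0$ for all $k$, and $b^-(k)\ge e^{-O(k)}$ as $k\to+\infty$.

For $\lambda=1$, take $\theta=(C_1+2j)^{-2}$ instead. Induction gives $s_i\le(C_1+2i)\theta\le\sqrt\theta<\log2$ for $i\le j$. Hence $b^-(k)\ge ck^{-2}$ for $k\ge1$. For $\lambda<1$, part 4 of Theorem 2 gives $b^-(k)\ge c$.

*Upper bounds on the gain.* Let $Y\ge Y_*$ and $1\le j\le k+\log^*Y-3$. For large $t$, Lemma 5 applies with $y=\log2t$ and $r=\log^*t+k-j$. So $b^+(k)$ is at most the right side of (13).

Taking $j=1$ and $Y$ large shows that $b^+(k)<\infty$ for every $k$. Taking $j=1$ and $Y=Y_*$ shows that $b^+(k)\le C$ for $k\ge4$. Finally, for large $k$, Lemma 6 provides $j\le k-3$ with $L_j(Y)\le C\log Y$, where $Y=e^{ck}$ if $\gamma>1/2$ and $Y=ck^{1/6}$ if $\gamma=1/2$. In both cases $b^+(k)\le CY^{-1/2}$, which gives the stated bounds. ■
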